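# A HELLY-TYPE BOUNDEDNESS THEOREM FOR THE RELAXATION METHOD WITH TWO-SIDED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterates of the relaxation method stay bounded on a finite inconsistent system, but the determinant bound of Amaldi and Hauser can exceed the true radius by an arbitrarily large factor. For projections in arbitrary order onto $m$ affine subspaces of $\mathbb R^n$, we determine the radius of every instance up to a factor $m^{c(n)}$ that does not depend on the conditioning. Up to this factor, the radius is a semialgebraic function of the data and is attained by a subsystem whose size depends only on $n$. The same holds for the method with bounded steps on systems that contain the reverse of each of their inequalities. For affine subspaces in dimension at least three the factor must grow with $m$. The reduction to small subsystems can fail when a single half-space is added.

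**AMS subject classifications.** Primary 15A39, 65F10. Secondary 52A35, 47H09, 90C05.

**Key words.** Relaxation method, perceptron boundedness, products of projections, condition number, Helly-type theorem.

## 1. Introduction.

The relaxation method [1, 17] treats a linear system one constraint at a time, moving the current point along the normal of the selected constraint. On an inconsistent system it never stops, and one wants to know how far its iterates can travel.

For finite systems they stay bounded. For steps of fixed length this is the perceptron boundedness theorem [16, 8]. For orthogonal projections it is due to Aharoni, Duchet and Wajnryb [2] and to Meshulam [15]. Recent extensions and related estimates appear in [6, 7, 11, 20].

Block and Levin [8] asked for the bound as a function of the data. Amaldi and Hauser [3] gave one by constructing a suitable gauge. For a set $A$ of unit normals and steps of length at most one, their bound has order $2^{3n/2}\kappa(A)$, where $1/\kappa(A)$ is the least nonzero volume spanned by vectors of $A$.

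This bound need not be close to the truth. Take two unit vectors at angle $\varepsilon$ in each of two orthogonal planes of $\mathbb R^4$, together with their negatives. Then $\kappa(A)=\sin^{-2}\varepsilon$. But the two planes evolve independently, so the radius is $O(1/\varepsilon)$. Our aim is a function of the data that bounds the radius from above *and from below* on every input.

Let $\mathcal H$ be a family of $m\ge2$ affine subspaces of $\mathbb R^n$, with orthogonal projections $P_1,\dots,P_m$. Fix a starting point $x_0$ and a seminorm $\nu$. The *radius* of $\mathcal H$ is

$$R(\mathcal H)=\sup\ \nu(P_{i_L}\cdots P_{i_1}x_0-x_0),$$

where the supremum runs over all finite sequences of indices. In Section 3 we define a number $\Gamma(\mathcal H)$. It is the largest mean displacement produced by a class of randomised schedules whose descriptions have length bounded in terms of $n$. Theorem 6.2 states that

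$$\Gamma(\mathcal H)\ \le\ \max_{\mathcal H'\subseteq\mathcal H,\ \#\mathcal H'\le N(n)}R(\mathcal H')\ \le\ R(\mathcal H)\ \le\ m^{c(n)}\,\Gamma(\mathcal H), \tag{1.1}$$

with $N(n)=(n+1)^{20n+4}$. No angle, determinant or bit length enters the factor. The exponent $c(n)$ is very large, and we have not tried to optimise it.

Since $\nu$ is arbitrary, (1.1) describes the extent of the iterates in every direction. In fixed dimension it gives a polynomial-time approximation of the Euclidean radius within a factor polynomial in $m$. Section 7 transfers (1.1) to the method with bounded steps studied in [3]. There the upper bound holds for all systems of inequalities, and the lower bound holds for those closed under reversal.

Two earlier results are close in spirit. For pairwise crossing lines in the plane, the crossing points control the orbits even when the lines are infinite in number; see Bárány, Goodman and Pollack [4]. Section 2 shows that the literal analogue fails in $\mathbb R^3$, and (1.1) is a substitute that holds in all dimensions. Kirchheim, Kopecká and Müller [13, 14] proved estimates that are uniform in the angles, notably

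$$\|x-Tx\|^2\le C(m,n)\,(\|x\|^2-\|Tx\|^2)$$

for products $T$ of projections onto linear subspaces. An inequality of this kind is carried along in our induction. To our knowledge, no bound on the radius in general dimension was known to be tight on every input up to a factor depending only on $m$ and $n$.

Several ideas in the proof are borrowed. Cutting an orbit according to rank goes back to [8, 2], and organising the cuts around idempotents resembles Simon's factorisation forests [21]. Lemma 3.4 is column pivoting [10], used for the kind of weight-independent bound found in [22]. We also use trace identities [18, 19], a rescaling argument in the spirit of [9], and Kato's calculus for pairs of projections [12]. As in [3], the estimates are made in gauges adapted to the data, but ours are gauges on matrices.

We close with notation. The Euclidean norm and its operator norm are written $\|\cdot\|$. A *form* is a positive semidefinite quadratic form on $\mathbb R^n$, and $\operatorname{aconv}$ denotes the absolutely convex hull. Let $\mathfrak M$ be the algebra of matrices

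$$X=\begin{pmatrix}X^\circ&u\\0&\alpha(X)\end{pmatrix},\qquad X^\circ\in\mathbb R^{n\times n},\quad u\in\mathbb R^n,\quad \alpha(X)\in\mathbb R .$$

Affine maps are the elements with $\alpha=1$, and $\mathfrak M_0$ is the ideal where $\alpha=0$. We put

$$q_X(x)=\langle X^\circ x,x\rangle,\qquad D_T(x)=\|x\|^2-\|T^\circ x\|^2 .$$

Relaxation parameters will range over $[0,2-\delta]$, with $\delta\in(0,1]$ fixed. We write $a\lesssim b$ if $a\le(m/\delta)^cb$ with $c$ depending only on $n$, and $a\asymp b$ if also $b\lesssim a$. From now on $C$ denotes a positive quantity $\lesssim1$. When $\lesssim$ occurs in a hypothesis, the exponent in the conclusion depends on the one assumed. Such statements are only nested to a depth bounded in terms of $n$.

## 2. The Geometry Behind the Proof.

Two elementary examples in $\mathbb R^3$ show what must be controlled. We claim no priority for them. In both, $x_0=0$ and $\nu$ is the Euclidean norm.

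EXAMPLE 2.1. *The factor in (1.1) must grow at least linearly in $m$, whatever the value of $N(3)$.* Consider the rulings of a hyperboloid,

$$H_\varphi=\{(\cos\varphi,\sin\varphi,0)+s(-\sin\varphi,\cos\varphi,1)/\sqrt2:\ s\in\mathbb R\}.$$

The origin projects to $s=0$. Projection from $H_\varphi$ to $H_{\varphi-\psi}$ acts by

$$s\mapsto(1-\beta)s+\sin\psi/\sqrt2,\qquad \beta=\sin^2(\psi/2).$$

Cyclic projection onto $m$ equally spaced rulings therefore drives $s$ to $\sqrt2\cot(\pi/m)$.

Now take any $N\ge2$ rulings. After a rotation their angles lie in $[0,2\pi-2\pi/N]$. The variable $v=s+\varphi/\sqrt2$ obeys

$$v\mapsto(1-\beta)v+\frac{\beta}{\sqrt2}\Big(\varphi+\frac{\sin\psi-\psi}{\beta}\Big).$$

The bracket is $O(N^2)$ for $0<|\psi|\le2\pi-2\pi/N$. So these rulings have radius $O(N^2)$, independently of $m$.

EXAMPLE 2.2. *The vertices of an arrangement of planes do not control its radius.* Let $H_t$ be the plane $x_1+tx_2+t^2x_3=t^3$, for $|t|\le1$. Three distinct planes $H_r,H_s,H_t$ meet in the point $(rst,-rs-st-tr,r+s+t)$, whose norm is below $5$.

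Put $\sigma=s+t$ and $p=st$. The line $H_s\cap H_t$ consists of the points $z+hu$, where $z=(0,-p,\sigma)$ and $u$ is the unit vector along $(p,-\sigma,1)$. Differentiation gives

$$d\langle u,dz\rangle=\frac{1+p+p^2}{(1+p^2+\sigma^2)^{3/2}}\,d\sigma\wedge dp .$$

Hence $h_*=-\oint\langle u,dz\rangle$ is positive on a suitably oriented small circle of parameters.

Take $k$ equally spaced lines along this circle. Projection from one to the next sends $h$ to $\langle u,u'\rangle h+\langle u',z-z'\rangle$. A full round therefore acts by

$$h\mapsto(1-\beta_k)h+h_*+O(1/k),\qquad 0\le\beta_k=O(1/k).$$

Each projection onto a line is a limit of alternating projections onto two planes. Thus at most $2k$ of the planes carry any starting point to a distance at least of order $k$ from the origin. The whole family has an unbounded orbit.

In both examples the fast coordinates are reset at every step, while a slow coordinate gains a little on each closed loop. The proof of (1.1) follows this picture. We cut a product into blocks that are close to projections of a common rank. The slow subspaces of these blocks cluster around polynomially many centres, so the product splits into short loops. The gain on a loop is at most proportional to the damping on that loop, because a short randomised schedule can repeat a comparable loop until the damping takes effect. Summing over the loops allows an induction on the rank.

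## 3. A Condition Number Built from Short Schedules.

Let $\mathcal C$ be the closed convex hull of all finite products of the $P_i$, including $I$. It is closed under multiplication. For $T\in\mathcal C$ and $t\ge0$,

$$(I+t(I-T))^{-1}=\sum_{j\ge0}\frac{t^j}{(1+t)^{j+1}}\,T^j\ \in\ \mathcal C. \tag{3.1}$$

The series converges because $\|T^\circ\|\le1$. Products, convex combinations and (3.1) give the mean effect of three operations on schedules: concatenation, random choice, and repetition a geometrically distributed number of times.

DEFINITION 3.1. *Let $\ell=(n+1)^2$ and $J_G=(I+G)^{-1}$. Define convex cones $\mathcal G_k\subset\mathfrak M_0$ and sets $\mathcal P_k$ by*

$$\mathcal G_0=\operatorname{cone}\{I-P_i\},\qquad \mathcal P_k=\{J_{G_1}\cdots J_{G_\ell}:G_i\in\mathcal G_k\},\qquad \mathcal G_{k+1}=\mathcal G_k+\operatorname{cone}(I-\mathcal P_k).$$

*Set $\Gamma(\mathcal H)=\sup\{\nu(Tx_0-x_0):T\in\mathcal P_{5n}\}$.*

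By induction, every $G\in\mathcal G_k$ has the form $t(I-T)$ with $T\in\mathcal C$. So $J_G$ exists and $\mathcal P_k\subset\mathcal C$. Since $J_0=I$, shorter products also belong to $\mathcal P_k$. All levels $k$ used below are at most $5n+1$.

LEMMA 3.2. *We have $\Gamma(\mathcal H)\le R(\mathcal H)<\infty$, and $\Gamma(\mathcal H)$ is the maximum of $\Gamma(\mathcal H')$ over subfamilies with at most $N(n)$ members. If $\nu$ is the Euclidean norm, then $\Gamma$ is a semialgebraic function of $x_0,P_1,\dots,P_m$.*

*Proof.* The first inequality follows from $\mathcal P_{5n}\subset\mathcal C$. Each $P_i$ is a product of projections onto hyperplanes. A projection onto a hyperplane is a finite sequence of bounded relaxation steps for two opposite inequalities. Hence $R(\mathcal H)$ is finite by [3, Theorem 7.1], which bounds such sequences uniformly for any finite system.

As $\dim\mathfrak M_0\le\ell$, Carathéodory's theorem writes each element of $\mathcal G_k$ with at most $\ell$ generators. By induction, an element of $\mathcal P_k$ is then built from at most $\ell^{2k+2}$ projections, and $\ell^{10n+2}=N(n)$. It is also a rational expression in these projections and boundedly many nonnegative parameters. The last claim follows from the Tarski–Seidenberg theorem. ∎

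Say that $X\in\mathfrak M$ is *bounded by* a form $F$ if

$$|\langle X^\circ x,y\rangle|\lesssim\sqrt{F(x)F(y)}\qquad\text{for all }x,y.$$

Call an affine map $T$ *regular* if $\|T^\circ\|\le1$ and $I-T$ is bounded by $D_T$. We have $D_T\le\|\cdot\|^2$ and $2q_{I-T}(x)=D_T(x)+\|x-T^\circ x\|^2$. So a regular map satisfies

$$\|x-T^\circ x\|^2\lesssim D_T(x),\qquad q_{I-T}\asymp D_T. \tag{3.2}$$

LEMMA 3.3. *If $T_1,\dots,T_L$ are regular and $L\lesssim1$, then $T=T_L\cdots T_1$ is regular and $D_T\asymp\sum_jD_{T_j}$.*

*Proof.* Write $D_j=D_{T_j}$ and $x^{j}=T_j^\circ\cdots T_1^\circ x$, so that $D_T(x)=\sum_jD_j(x^{j-1})$. Adding up the steps and using (3.2) gives $\|x^j-x\|^2\lesssim D_T(x)$. As the $T_i^\circ$ are contractions, we also have

$$\|x^j-x\|\le\sum_i\|T_i^\circ x-x\|\lesssim\Big(\sum_iD_i(x)\Big)^{1/2}.$$

The numbers $\sqrt{D_j(x)}$ and $\sqrt{D_j(x^{j-1})}$ differ by at most $\|x^{j-1}-x\|$. The two estimates thus give $D_T\asymp\sum_j D_j$. Finally, apply the Cauchy–Schwarz inequality to

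$$|\langle x-T^\circ x,y\rangle|\lesssim\sum_j\sqrt{D_j(x^{j-1})D_j(y)}.\qquad∎$$

For a finite set $V$ of linear functionals, let $\mathcal Q(V)$ be the cone of forms $\sum_{v\in V}t_vv^2$ with $t_v\ge0$.

LEMMA 3.4. *For every inner product on $\mathbb R^n$ there is a list of at most $(\#V+1)^n$ orthonormal coordinate systems with the following property. For each $q\in\mathcal Q(V)$, some system $(e_1,\dots,e_n)$ in the list and some $\sigma_1\ge\dots\ge\sigma_n\ge0$ satisfy*

$$4^{-n}\sum_i\sigma_i^2e_i^2\ \le\ q\ \le\ n\,\#V\sum_i\sigma_i^2e_i^2 .$$

*Proof.* Among the functionals $\sqrt{t_v}\,v$, choose $w_i$ at the greatest distance $\sigma_i$ from the span of $w_1,\dots,w_{i-1}$, for as long as this distance is positive. Orthonormalise, complete to a basis by a fixed rule, and set the remaining $\sigma_i$ to zero. The basis depends only on the sequence of elements of $V$ that were chosen.

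The $e_i$-coefficient of every $\sqrt{t_v}\,v$ is at most $\sigma_i$ in modulus. This gives the upper bound. It also gives

$$\sigma_i|e_i(x)|\le\sqrt{q(x)}+\sum_{j<i}\sigma_j|e_j(x)|.$$

Hence $\sigma_i|e_i(x)|\le2^{i-1}\sqrt{q(x)}$, which yields the lower bound. ∎

LEMMA 3.5. *There are sets $V_k$ with $\#V_k\lesssim1$ such that the following hold for all $G\in\mathcal G_k$.*

*i) $q_G$ is a form, and $G$ is bounded by $q_G$.*

*ii) $q_G\asymp q$ for some $q\in\mathcal Q(V_k)$.*

*iii) $J_G$ is regular, and $D_{J_G}(x)\asymp\min_z\,(q_G(z)+\|x-z\|^2)$.*

*Proof.* We first show that i) implies iii). Put $y=J_G^\circ x$, so that $x-y=G^\circ y$. Let $e(x)=q_G(y)+\|x-y\|^2$. Then $\langle x-y,x\rangle=e(x)$ and $e\le D_{J_G}\le2e$. For all $x'$ and $z$,

$$|\langle x-y,x'\rangle|=|\langle G^\circ y,z\rangle+\langle x-y,x'-z\rangle|\lesssim\sqrt{e(x)}\,\big(q_G(z)+\|x'-z\|^2\big)^{1/2}.$$

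Taking $x'=x$ shows that $e(x)$ is comparable to the minimum in iii). Taking $z=J_G^\circ x'$ shows regularity.

Properties i) and ii) pass to nonnegative combinations with the same constants, so it suffices to check them on generators. For $k=0$ they hold with $V_0$ consisting of orthonormal bases of the $m$ normal spaces.

Assume them at level $k$. Form $V_{k+1}$ by adding to $V_k$ all coordinates in the list of Lemma 3.4 for the Euclidean inner product. For a diagonal form $\sum\sigma_i^2e_i^2$, the minimum in iii) equals $\sum\sigma_i^2(1+\sigma_i^2)^{-1}e_i^2$. Hence each $D_{J_G}$ is comparable to a member of $\mathcal Q(V_{k+1})$. Lemma 3.3 and (3.2) now give i) and ii) for $I-T$, for all $T\in\mathcal P_k$. ∎

## 4. Gauges on an Algebra of Affine Maps.

For a positive definite form $F$ let

$$\mathcal B_k(F)=\{G^+-G^-:\ G^\pm\in\mathcal G_k,\ q_{G^\pm}\le F\}.$$

This set is convex and symmetric, and it increases with $k$ and $F$. It satisfies $\mathcal B_k(tF)=t\mathcal B_k(F)$ for $t>0$. Its elements are bounded by $F$, by Lemma 3.5.

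We use the following theorem of Razmyslov and Procesi [19, 18]. For real $r\times r$ matrices, the product $X_1\cdots X_{r^2}$ is a linear combination, with coefficients depending only on $r$, of terms of the following kind: a product of fewer than $r^2$ of the $X_i$, multiplied by traces of products of the remaining ones, each $X_i$ occurring once. This is the Nagata–Higman theorem with Razmyslov's bound, combined with the polarised Cayley–Hamilton identity.

LEMMA 4.1. *Let $F\lesssim\|\cdot\|^2$ be positive definite. There is a submultiplicative seminorm $\xi=\xi_{k,F}$ on a unital subalgebra of $\mathfrak M$, with $\xi(I)=1$, such that:*

*i) $\xi$ is defined and $\lesssim1$ on $\mathcal B_k(F)$;*

*ii) every $X\in\mathfrak M_0$ with $\xi(X)\le1$ lies in $C\mathcal B_{k+1}(F)$ and in $C\operatorname{aconv}(I-\mathcal P_k)$.*

*Proof.* Let $\Sigma=\{I-J_G:G\in\mathcal G_k,\ q_G\le F\}$. Let $\mathcal V$ be the absolutely convex hull of the products of between $1$ and $\ell-1$ members of $\Sigma$.

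Apply the quoted theorem, with $r=n+1$, to $\ell$ members of $\Sigma$. The traces are bounded in terms of $n$, because the linear parts have norm at most $2$. The total coefficient of the empty product vanishes, because all other terms lie in $\mathfrak M_0$. Thus $\Sigma\mathcal V\subset c\mathcal V$ for some $c\ge1$ depending only on $n$. Consequently $\mathcal U=c^{-\ell}\mathcal V$ is closed under multiplication. For $X$ in its span define

$$\xi(\alpha I+X)=|\alpha|+\inf\{t>0:X\in t\,\mathcal U\}.$$

For i), let $G\in\mathcal G_k$ with $q_G\le F$. Then $\|G^\circ\|\lesssim1$, so $|\det J_G|\gtrsim1$. By the Cayley–Hamilton theorem, $J_G^{-1}$ is a polynomial in $J_G$ of degree at most $n$ with coefficients $\lesssim1$ in modulus. Hence $G=(I-J_G)J_G^{-1}$ has $\xi(G)\lesssim1$.

For ii), expand a product of fewer than $\ell$ factors $I-J_{G_i}\in\Sigma$. It is a signed sum of at most $2^\ell$ terms $I-T$, where $T\in\mathcal P_k$ is a product of some of the $J_{G_i}$. Lemmas 3.3 and 3.5 give $q_{I-T}\lesssim F$. ∎

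Submultiplicativity alone gives bounds that are exponential in the number of factors. The next lemma replaces them by polynomial ones.

LEMMA 4.2. *Let $\xi$ be one of these seminorms, and let $K\ge1$. Suppose that $X_1,\dots,X_L$ satisfy $\xi(X_i)\le K$, $\|X_i^\circ\|\le1+1/L$ and $|\alpha(X_i)|\le1$. Then $\xi(X_L\cdots X_1)\le(2KL)^c$, with $c$ depending only on $n$.*

*Proof.* Let $p\le\ell$ be the dimension of the subalgebra, on which the $X_i$ act by left multiplication. Let $|\cdot|$ be the Frobenius norm after conjugation by $\operatorname{diag}(tI,1)$. For small $t>0$, each $X_i$ acts with norm at most $1+2/L$.

By John's theorem, the norm $\xi+\varepsilon|\cdot|$ is within a factor $\sqrt p$ of a Euclidean norm $|\cdot|'$. In that norm each $X_i$ acts with norm at most $K'=3\sqrt pK$. Choose a $|\cdot|$-orthonormal basis that is $|\cdot|'$-orthogonal, with $|\cdot|'$-lengths $w_1\le\dots\le w_p$. The entries $z_{ab}$ of each action satisfy

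$$|z_{ab}|\le3,\qquad |z_{ab}|\,w_a/w_b\le K'.$$

Put $B=pLK'$. There are $p-1$ consecutive ratios $w_{a+1}/w_a$. So for some $\beta=B^{(2p)^s}$ with $0\le s<p$, none of them lies in $(\beta,\beta^{2p}]$. Split the indices into clusters at the ratios exceeding $\beta^{2p}$, and number the clusters $0,1,\dots$ in increasing order. For $a$ in cluster $j$, let $w'_a$ be $\beta^{-pj}$ times the least weight in that cluster.

If $a$ lies in a higher cluster than $b$, then

$$\beta\le w'_a/w'_b\le(w_a/w_b)/\beta .$$

In the norm with weights $w'$, all entries outside the diagonal blocks are therefore at most $K'/\beta\le1/(pL)$. The diagonal blocks still have norm at most $1+2/L$. So each action has norm at most $1+3/L$, and their product has norm at most $e^3$.

Since $1\le w_a/w'_a\le\beta^{p^2}$, the claim follows by applying the product to $I$ and letting $\varepsilon\to0$. ∎

A *letter* is one of the maps $I-(2-\delta)(I-P_i)$, and a *word* is a finite product of letters.

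DEFINITION 4.3. *A word $T$ is $k$-reducible if $I-T\in C\mathcal B_k(F)$ for every positive definite $F\ge D_T$, with $C$ independent of $F$.*

A letter $T$ is $0$-reducible, since $I-T\in\mathcal G_0$ and $q_{I-T}=D_T/\delta$. Letting $F$ decrease to $D_T$ shows that reducible words are regular. By Lemma 4.1,

$$T\text{ is }k\text{-reducible and }D_T\lesssim F\lesssim\|\cdot\|^2\quad\Longrightarrow\quad\xi_{k,F}(T)\lesssim1. \tag{4.1}$$

LEMMA 4.4. *A product $T$ of $L\lesssim1$ words that are $k$-reducible is $(k+1)$-reducible.*

*Proof.* It suffices to treat $F=D_T+\tau\|\cdot\|^2$ for small $\tau>0$. Each factor $T_j$ has $D_{T_j}\lesssim F$ by Lemma 3.3. Now (4.1) and Lemma 4.2 give $\xi_{k,F}(T)\lesssim1$. Apply Lemma 4.1 ii) to $I-T$. ∎

## 5. Long Products of Almost Idempotent Maps.

In this section we fix a level $k$, a subspace $Z_0$ of dimension $d<n$, and the orthogonal projection $\Pi$ onto $Z_0$. We also fix a positive definite form $F$ with

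$$F(x)=F(\Pi x)+\|x-\Pi x\|^2\le\|x\|^2. \tag{5.1}$$

Distances in the norm $\sqrt F$ are written $\operatorname{dist}_F$. On $d$-dimensional subspaces we use the gap metric

$$\rho(S,S')=\max\{\operatorname{dist}_F(x,S'):x\in S,\ F(x)\le1\}.$$

For such a subspace $S$ and for $0<\gamma\le1$, put

$$F_{S,\gamma}=\operatorname{dist}_F(\cdot,S)^2+\gamma F,\qquad \zeta_{S,\gamma}=\xi_{k,F_{S,\gamma}},\qquad \xi=\xi_{k+2,F}.$$

Lemma 4.1 gives $\xi\lesssim\zeta_{S,\gamma}$.

The next lemma is the precise version of the statement that the gain on a loop is at most proportional to its damping $\gamma$.

LEMMA 5.1. *Let $\rho(S,Z_0)\le1/2$, and write $\zeta=\zeta_{S,\gamma}$. Let $Q,Q'$ be idempotent affine maps whose linear parts have rank $d$. Suppose that $\zeta(Q),\zeta(Q')\lesssim1$ and $\|Q^\circ-Q'^\circ\|\le1/2$. Then every $X\in\mathfrak M_0$ in the domain of $\zeta$ satisfies*

$$\xi(Q'XQ)\lesssim\gamma\,\zeta(X).$$

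*Proof.* Consider first any $G\in\mathcal G_{k+1}$ with $q_G\lesssim F_{S,\gamma}$.

By (5.1), every $y\in S$ has $\|y-\Pi y\|^2\le F(\Pi y)/3$. So for each $x$ there is a $y\in S$ with $\Pi y=\Pi x$, and this $y$ satisfies $F(y)+\|x-y\|^2\lesssim F(x)$. Also $q_G(y)/\gamma\lesssim F(y)$. Lemma 3.5 iii) therefore gives $D_{J_{G/\gamma}}\lesssim F$. Hence $I-J_{G/\gamma}\in C\mathcal B_{k+2}(F)$, and $\xi(J_{G/\gamma})\lesssim1$.

Next, $\gamma I+G$ is bounded by the form $\gamma\|\cdot\|^2+F_{S,\gamma}$. This form has $d$ eigenvalues that are at most $2\gamma$, and all its eigenvalues are at most $3$. Thus $|\det(\gamma I+G^\circ)|\lesssim\gamma^d$. The adjugate of $\gamma I+G$ equals $\gamma^{-1}\det(\gamma I+G)J_{G/\gamma}$. We obtain

$$|\det(\gamma I+G)|\lesssim\gamma^{d+1},\qquad \xi(\operatorname{adj}(\gamma I+G))\lesssim\gamma^d. \tag{5.2}$$

Apply (5.2) to $G^++tG^-$ for $t\in[0,1]$, where $G^\pm$ are of the same kind as $G$. The determinant and the adjugate are polynomials in $t$ of degree at most $n+1$. By Lagrange interpolation the bounds persist at $t=-1$. So (5.2) holds on all of $C\mathcal B_{k+1}(F_{S,\gamma})$.

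By homogeneity we may assume $\zeta(X)\le1$. Lemma 4.1 ii) shows that (5.2) holds with $I-Q+sX$ in place of $G$, for all $s\in[0,1]$. By interpolation again, the same bounds hold for the derivatives in $s$ at $0$. With $W=\gamma I+I-Q$, these derivatives are

$$\det W\cdot\operatorname{tr}(W^{-1}X)\qquad\text{and}\qquad\det W\cdot\big(\operatorname{tr}(W^{-1}X)W^{-1}-W^{-1}XW^{-1}\big).$$

Here $\det W=\gamma^{d+1}(1+\gamma)^{n-d}$ and $QW^{-1}=W^{-1}Q=Q/\gamma$. The first bound gives $|\operatorname{tr}(W^{-1}X)|\lesssim1$. Multiplying the second derivative by $Q$ on both sides then gives $\xi(QXQ)\lesssim\gamma$.

Finally, let $Y=I-(Q-Q')^2$. Then $YQ'=Q'QQ'$. The eigenvalues of $Y$ are within $1/4$ of $1$, so $\xi(Y^{-1})\lesssim1$ by the Cayley–Hamilton theorem. The identity

$$Q'XQ=Y^{-1}Q'\cdot Q(Q'X)Q$$

reduces the claim to the case just proved. ∎

Put $M=(\#V_k+1)^n$ and $\theta=1/(100M)$. In the next result the number of factors is unrestricted.

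PROPOSITION 5.2. *Let $T_1,\dots,T_L$ be $k$-reducible words. Write $D_j=D_{T_j}$ and $Z_j=T_j^\circ Z_{j-1}$. Assume, for each $j$, that*

*i) $T_j^\circ$ is within $\theta$ of an orthogonal projection of rank $d$;*

*ii) $D_j\le16F$;*

*iii) $D_j\le g_jF$ on $Z_{j-1}$, where $g_j>0$.*

*There is a $g_*\gtrsim1$, independent of $L$ and $F$, such that $g=\sum_jg_j\le g_*$ implies*

$$\rho(Z_L,Z_0)\lesssim\sqrt g,\qquad I-T_L\cdots T_1\in C\mathcal B_{k+3}(F).$$

*Proof.* We decrease $g_*<1$ finitely many times. By iii), all $Z_j$ have dimension $d$.

*Step 1: the subspaces $Z_j$ cluster around at most $M$ centres.* Apply reducibility with the form $D_j+g_jF$. This gives $G^+\in\mathcal G_k$ with

$$D_j\le2q_{I-T_j}\le2q_{G^+}\lesssim D_j+g_jF .$$

Use Lemma 3.5 ii), and then Lemma 3.4 for the inner product $F$, to compare $q_{G^+}$ with a diagonal form. By iii) and the min-max principle, the last $d$ coefficients of that form are $\lesssim g_j$. Hence $D_j\lesssim g_jF$ on a $d$-dimensional subspace $S_j$ taken from a fixed list of at most $M$ subspaces.

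Let $Y_j$ be spanned by the top $d$ right singular vectors of $T_j^\circ$. By i) and (5.1), $D_j\ge\frac12\operatorname{dist}_F(\cdot,Y_j)^2$. So both $S_j$ and $Z_{j-1}$ are within $C\sqrt{g_j}$ of $Y_j$. Together with (3.2), this yields

$$\rho(S_j,Z_{j-1})+\rho(Z_{j-1},Z_j)\lesssim\sqrt{g_j}. \tag{5.3}$$

The sequence $S_1,\dots,S_L$ takes at most $M$ values, and its steps have length $\lesssim\sqrt g$. Thus all $S_j$ and $Z_j$ are within $C\sqrt g\le1/2$ of $Z_0$. This proves the first assertion.

By ii), we have $\sqrt{D_j(x)}\lesssim\operatorname{dist}_F(x,S_j)+\sqrt{g_jF(x)}$. Therefore

$$g_j\lesssim\gamma\ \text{ and }\ \rho(S_j,S)\lesssim\sqrt\gamma\quad\Longrightarrow\quad D_j\lesssim F_{S,\gamma}. \tag{5.4}$$

In particular $D_j\lesssim gF$ on $Z_0$. By (3.2), $\|x-T_j^\circ x\|\le\theta\|x\|$ on $Z_0$ if $g_*$ is small. The projection in i) is then within $2\theta$ of $\Pi$, and $\|T_j^\circ-\Pi\|\le3\theta$.

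*Step 2: an idempotent for each centre.* For each value $S$ of the sequence, choose an index $j$ with $S_j=S$ and with $g_j$ least. Call this least value $g_S$. Let $Q_S$ be the spectral projection of this $T_j\in\mathfrak M$ for the disc $|z-1|<1/2$.

Cauchy's formula shows that $Q_S$ is an idempotent affine map with $\|Q_S^\circ-\Pi\|\le7\theta$. It also shows that $Q_S$ is a polynomial in $T_j$ whose degree and coefficients are bounded in terms of $n$.

Write $Q_j=Q_{S_j}$. By (4.1), $\xi(T_j),\xi(Q_j)\lesssim1$. Since $g_{S_j}\le g_j$, the hypotheses of (5.4) also imply

$$\zeta_{S,\gamma}(T_j)\lesssim1,\qquad\zeta_{S,\gamma}(Q_j)\lesssim1. \tag{5.5}$$

*Step 3: products of the idempotents.* We claim that $\Phi_{j,i}=Q_jQ_{j-1}\cdots Q_i$ satisfies $\xi(\Phi_{j,i})\lesssim1$ for all $i\le j$.

Give a step from $S$ to $S'$ the weight $g_S+g_{S'}+\rho(S,S')^2$. By (5.3), the walk $S_1,\dots,S_L$ has total weight at most $Cg\le1$. By Lemma 4.2, the product of the idempotents along a path without repeated vertices has $\xi\lesssim1$.

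Consider a closed walk based at $S$, with at most $M$ steps and with weight $\gamma\le1$. Its vertices are within $\sqrt{M\gamma}$ of $S$. By (5.5), applied to the indices chosen in Step 2, all its idempotents have $\zeta_{S,\gamma}\lesssim1$. Their product has the form $Q_S+Q_SXQ_S$ with $X\in\mathfrak M_0$, and Lemma 4.2 gives $\zeta_{S,\gamma}(X)\lesssim1$. By Lemma 5.1, the product equals $Q_S+\Delta$ with $\xi(\Delta)\lesssim\gamma$.

Now follow the walk from time $i$, erasing each loop as soon as it closes. Let $\Psi_l$ be the product along the path that remains at time $l$. Then

$$Q_{l+1}\Psi_l=\Psi_{l+1}+\Delta_l\Psi_{l+1},$$

where $\Delta_l$ belongs to the loop just erased, or is zero if no loop closes. Each step is erased at most once, so $\sum_l\xi(\Delta_l)\lesssim g$. Telescoping gives

$$\Phi_{j,i}=\Psi_j+\sum_{l=i}^{j-1}\Phi_{j,l+1}\Delta_l\Psi_{l+1}.$$

The finite number $h=\max\xi(\Phi_{j,i})$ thus satisfies $h\le C+Cgh$. The claim follows for small $g_*$.

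*Step 4: the product of the $T_j$.* Put $X_j=T_j\cdots T_1$, $U_j=Q_jX_j$ and $E_j=(I-Q_j)T_j$. Then $E_j\in\mathfrak M_0$ and $\|E_j^\circ\|\le10\theta\le1/4$. Apply Lemma 4.2 to the matrices $4E_j$. It shows that a product of $r$ of the $E_j$ has size $\lesssim2^{-r}$, in any of our seminorms in which each factor has size $\lesssim1$.

From $X_j=U_j+E_jX_{j-1}$ we obtain

$$X_j=\sum_{i=1}^jE_j\cdots E_{i+1}U_i+E_j\cdots E_1. \tag{5.6}$$

Multiplication by $Q_{j+1}T_{j+1}$ gives

$$U_{j+1}=Q_{j+1}U_j+\sum_{i=1}^jK_{j,i}U_i+Q_{j+1}T_{j+1}E_j\cdots E_1, \tag{5.7}$$

where

$$K_{j,j}=Q_{j+1}(T_{j+1}-I)Q_j,\qquad K_{j,i}=Q_{j+1}(T_{j+1}E_j\cdots E_{i+1})Q_i\quad(i<j).$$

Both bracketed factors lie in $\mathfrak M_0$. To estimate $K_{j,i}$, take

$$S=Z_{i-1},\qquad\gamma=\min\{1,(j-i+2)(g_i+\dots+g_{j+1})\}.$$

By (5.3) and the Cauchy–Schwarz inequality, (5.5) holds for all indices from $i$ to $j+1$. Lemma 5.1 gives $\xi(K_{j,i})\lesssim2^{-(j-i)}\gamma$. Summation yields

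$$\sum_{i\le j}\xi(K_{j,i})\lesssim g\sum_{r\ge0}(r+2)^22^{-r}\lesssim g .$$

Iterating (5.7) and using Step 3, we find $\max_j\xi(U_j)\le C+Cg\max_j\xi(U_j)$. For small $g_*$ the maximum is $\lesssim1$. Then (5.6) gives $\xi(X_L)\lesssim1$, and Lemma 4.1 ii) completes the proof. ∎

## 6. The Radius for Systems of Equations.

We now prove the main results. The first concerns the maps themselves.

THEOREM 6.1. *For each $n$ there is a number $c(n)$ with the following property. Let $P_1,\dots,P_m$ be the orthogonal projections onto $m\ge2$ affine subspaces of $\mathbb R^n$, and let $0<\delta\le1$. Let $T$ be any finite product of maps $I-\lambda(I-P_i)$, where $\lambda\in[0,2-\delta]$ may vary from factor to factor. Then*

$$I-T\in(m/\delta)^{c(n)}\operatorname{aconv}(I-\mathcal P_{5n}).$$

*Proof.* Each factor is a convex combination of $I$ and a letter, so it suffices to treat words.

Let $\omega_d(T)$ be the product of the $d$ largest singular values of $T^\circ$, with $\omega_0=1$. This function is submultiplicative and at most $1$. We prove the following by downward induction on $d$.

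$(\mathrm H_d)$ *There is an $\eta_d\gtrsim1$ such that every word with $\omega_d\ge1-\eta_d$ is $5(n-d)$-reducible.*

Statement $(\mathrm H_0)$ covers all words. The theorem follows from it by Lemma 4.1, with $F=\|\cdot\|^2$.

A letter other than $I$ has $\omega_n\le1-\delta$, so $(\mathrm H_n)$ holds with $\eta_n=\delta/2$. Now assume $(\mathrm H_{d+1})$. Put $k=5(n-d-1)+1$, and take $\theta$ as in Section 5. We shall choose a large $\Lambda\lesssim1$, and then a small $\eta=\eta_d\gtrsim1$.

*Cutting into blocks.* Take a word with $\omega_d\ge1-\eta$. Starting with the letter applied first, cut off successive shortest pieces with $\omega_{d+1}<1-\eta_{d+1}$. Each piece consists of a word covered by $(\mathrm H_{d+1})$ and one further letter. The remainder is covered by $(\mathrm H_{d+1})$ as well.

Group the pieces into blocks of $\lceil\eta_{d+1}^{-1}\log(4/\theta)\rceil\lesssim1$ pieces each. The word becomes $T_*T_L\cdots T_1$, where $T_*$ collects what is left over and $\omega_{d+1}(T_j)\le\theta/4$. All these factors are $k$-reducible by Lemma 4.4, with constants independent of $\Lambda$ and $\eta$. By Lemma 4.4 again, it suffices to show that $T=T_L\cdots T_1$ is $(k+3)$-reducible when $L\ge1$.

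Every subword has $\omega_d\ge1-\eta$. So each of $T^\circ,T_1^\circ,\dots,T_L^\circ$ has $d$ singular values that are at least $1-\eta$, and its others are at most $\theta/2$. By (3.2), $T_j^\circ$ moves unit vectors in its top right singular subspace by at most $C\sqrt\eta$. For small $\eta$ this gives hypothesis i) of Proposition 5.2.

*Choice of the form.* Let $Z_0$ be spanned by the top $d$ right singular vectors of $T^\circ$, and let $\Pi$ project orthogonally onto it. For $0<\tau\le\eta$ set

$$F(x)=\Lambda\big(D_T(\Pi x)+\tau\|\Pi x\|^2\big)+\|x-\Pi x\|^2 .$$

Then $F(\Pi x)\le3\Lambda\eta\|\Pi x\|^2$, so (5.1) holds once $3\Lambda\eta\le1$. Also

$$F\le2\Lambda(D_T+\tau\|\cdot\|^2). \tag{6.1}$$

For $x\in Z_0$ write $x^j=T_j^\circ\cdots T_1^\circ x$. We show by induction on $j$ that

$$F(x^j-x)\le F(x)/4\qquad(x\in Z_0). \tag{6.2}$$

This is trivial for $j=0$. Suppose that it holds for all indices below $j$, and let $1\le i\le j$.

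For $z\in\mathbb R^n$ put $x=\Pi z$ and $Wz=x^{i-1}+z-x$. By (6.2), the linear map $W$ is invertible and $F(z)\le4F(Wz)$. Since $D_{T_i}(x^{i-1})\le D_T(x)\le F(x)$, we have

$$\sqrt{D_{T_i}(Wz)}\le\sqrt{D_{T_i}(x^{i-1})}+\|z-x\|\le2\sqrt{F(z)} .$$

Thus $D_{T_i}\le16F$, which is hypothesis ii).

Let $b$ run over an $F$-orthonormal basis of $Z_0$, and set

$$g_i=\frac1{L\Lambda}+4\sum_bD_{T_i}(b^{i-1}).$$

Hypothesis iii) follows from the Cauchy–Schwarz inequality and $F(x)\le4F(x^{i-1})$. Moreover $\sum_iD_{T_i}(b^{i-1})\le D_T(b)\le1/\Lambda$. Hence $\sum_{i\le j}g_i\le(4n+1)/\Lambda$.

For large $\Lambda$, Proposition 5.2 applies to $T_1,\dots,T_j$, with constants independent of $\Lambda,\eta,\tau$ and $j$. It gives $\rho(Z_j,Z_0)^2\lesssim1/\Lambda$. It also shows that $I-T_j\cdots T_1$ is bounded by $F$. Hence $\|x^j-x\|^2\lesssim F(x)$ and $F(x^j)\lesssim F(x)$. Therefore

$$F(x^j-x)\le3\Lambda\eta\|x^j-x\|^2+\operatorname{dist}_F(x^j,Z_0)^2\le C(\Lambda\eta+1/\Lambda)F(x).$$

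Choosing first $\Lambda$ and then $\eta$ makes the last coefficient at most $1/4$. This proves (6.2).

At $j=L$ the proposition gives $I-T\in C\mathcal B_{k+3}(F)$. As $\tau$ is arbitrarily small, (6.1) shows that $T$ is $(k+3)$-reducible. ∎

THEOREM 6.2. *The inequalities (1.1) hold for every family $\mathcal H$ of $m\ge2$ affine subspaces of $\mathbb R^n$, every starting point $x_0$ and every seminorm $\nu$. With relaxation parameters in $[0,2-\delta]$, where $0<\delta\le1$, all iterates satisfy*

$$\nu(x_j-x_0)\le(m/\delta)^{c(n)}\,\Gamma(\mathcal H).$$

*Proof.* The first inequality in (1.1) follows from Lemma 3.2, and the second is trivial. For the upper bounds, evaluate the inclusion of Theorem 6.1 at $x_0$. Exact projections correspond to $\delta=1$. ∎

COROLLARY 6.3. *Let $\nu$ be the Euclidean norm.*

*i) For fixed $n$ and rational data, a number $r$ with $r\le R(\mathcal H)\le2m^{c(n)}r$ can be computed in polynomial time.*

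*ii) Let $m,n$ be fixed, and let the data depend semialgebraically on $\varepsilon>0$. For small $\varepsilon$, either the radius vanishes, or it lies between two positive constant multiples of $\varepsilon^s$ for some rational $s$.*

*Proof.* For i), Lemma 3.2 reduces the task to approximating $\Gamma(\mathcal H')$ within a factor $2$ for polynomially many subfamilies of bounded size. By quantifier elimination [5], the relation $\Gamma(\mathcal H')\le t$ is a fixed Boolean combination of polynomial inequalities in $t$ and the data. So $\Gamma(\mathcal H')$ is a root of a nonzero polynomial of bounded degree whose coefficients have polynomial bit length. If it is not zero, its logarithm is polynomially bounded in modulus. It then suffices to test $t=0$ and polynomially many powers of $2$.

For ii), $\Gamma$ is a semialgebraic function of $\varepsilon$, and so has a Puiseux expansion at $0$. ∎

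## 7. Consequences for Systems of Inequalities.

We return to the setting of [3]. Consider $m\ge2$ inequalities $\langle a_i,x\rangle>b_i$ with $a_i\ne0$, and a step bound $U>0$. An *admissible step* replaces $x$ by $x+\eta a_i$, where $\langle a_i,x\rangle\le b_i$ and $0\le\eta\le U$. Let $r(A,b)$ be the supremum of $\nu(x_j-x_0)$ over all sequences of admissible steps.

Call the system *symmetric* if it contains $(-a_i,-b_i)$ together with each $(a_i,b_i)$. For the perceptron, this is the case in which each training point may be presented with either label.

THEOREM 7.1. *Let $\mathcal H$ consist of the hyperplanes $\langle a_i,x\rangle=b_i+U\|a_i\|^2$. For every system,*

$$r(A,b)\le m^{c(n)}\,\Gamma(\mathcal H).$$

*If the system is symmetric, then also $r(A,b)\ge\Gamma(\mathcal H)$. In that case some symmetric subsystem of at most $2N(n)$ inequalities has radius at least $m^{-c(n)}r(A,b)$.*

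*Proof.* An admissible step from $x$ along $a_i$ ends on the segment from $x$ to $P_ix$. The upper bound thus follows from Theorem 6.2 with $\delta=1$.

Suppose that the system is symmetric. From any $x$, finitely many admissible steps along $a_i$ or $-a_i$ reach the hyperplane $\langle a_i,x\rangle=b_i$. One more step, with $\eta=U$, ends at $P_ix$. Hence $r(A,b)\ge R(\mathcal H)\ge\Gamma(\mathcal H)$. For the last claim, apply this to the subfamily given by Lemma 3.2, after adding the reversed inequalities. ∎

For symmetric systems this answers the question of Block and Levin on every input, up to the factor $m^{c(n)}$. We claim no matching lower bound for other systems. The last example shows that one-sided constraints behave differently.

EXAMPLE 7.2. *If one half-space is allowed among the affine subspaces, small subfamilies do not control the radius up to any factor depending only on $m$ and $n$.* Fix $N\ge2$. Let $h$ exceed the bound found in Example 2.1 for $N$ rulings, and choose $m$ with $\cot(\pi/m)>h+1$. In $\mathbb R^4$, take the subspaces $H_\varphi\times\mathbb R$ for $m$ equally spaced angles, together with the half-space $x_3-\varepsilon x_4\le h$, where $\varepsilon>0$.

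An orbit of the origin under any $N$ of these sets never leaves the half-space. It keeps $x_4=0$ and has norm at most $h$.

In the whole family, cyclic projections onto the subspaces bring $x_3$ above $h+1$ without changing $x_4$. As long as $\varepsilon x_4<1/2$, a subsequent projection onto the half-space raises $x_4$ by at least $\varepsilon/(2+2\varepsilon^2)$. Repeating this shows that the radius is at least $1/(2\varepsilon)$, which is unbounded as $\varepsilon\to0$.
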